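# Time-Discounted Influence Maximization with Fixed Symmetric Delays: The Optimal Ratio for Hyperbolic and Faster Discounts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In time-discounted influence maximization (TDIM), a campaigner picks $k$ seeds and earns $U(t)$ for each user influenced at time $t$, where $U$ is non-increasing. Greedy seeding achieves the ratio $1-1/e$ for every $U$. We ask how the best possible ratio depends on $U$. We study undirected networks in which every edge transmits with certainty after a fixed delay, and seeds come from a given candidate set. The relevant parameter is $\rho(U)=\inf_t U(3t)/U(t)$. Assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$, we prove that whenever $\rho(U)\le 1/e$, the approximation threshold for randomized polynomial time is exactly

$$1-\frac{1-\rho(U)}{e}.$$

This covers every discount that decays at least as fast as $1/t$. For the hyperbolic utility $1/(1+t)$ the threshold is $1-2/(3e)\approx 0.7547$, and greedy does not attain it. In this model, $1-1/e$ can be improved by a constant if and only if $\rho(U)>0$. Our algorithm alternates between a configuration linear program and a random Voronoi partition whose centers are sampled from that program's solution.

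## 1. INTRODUCTION

Influence maximization asks for $k$ seed users from whom a campaign spreads as widely as possible [13]. Khan [14] argued that speed matters as well, and formulated TDIM, in which a user is worth less the later she is reached. He proved that the objective is sub-modular for every decreasing utility under the standard cascade models, so that greedy seeding achieves $1-1/e$. He evaluated three utilities: exponential, linear, and the hyperbolic function $1/(1+t)$, which he called multiplicative.

That guarantee is the same for all utilities, although they value a late arrival very differently. Khan also observed that discounting draws the seeds towards nodes of high closeness centrality. This points to structure beyond sub-modularity, namely distances and the triangle inequality. *For which utilities does this structure make TDIM easier, and by exactly how much?*

We answer this question for undirected networks with fixed delays, where the campaigner chooses among given candidates. Let $\rho(U)$ be the fraction of a user's value that is sure to survive when her waiting time is tripled. We show that the best ratio is $1-(1-\rho(U))/e$ whenever $\rho(U)\le 1/e$. Hence $1-1/e$ is optimal for the exponential and linear utilities, while the optimum for the hyperbolic one is $1-2/(3e)$. The hardness is a standard reduction. Our contribution is the matching algorithm.

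The idea is as follows. We partition the candidates into cells and round a linear program independently in each cell. Consider the ball of candidates within time $t$ of a user. If it lies in one cell, the rounding loses essentially nothing on it. If it is split among many cells, it may be missed with probability $1/e$. A seed within time $3t$ then recovers a $\rho$ fraction of the loss, so the harmful event is that the tripled ball is missed too. We build the next partition from a fresh random sample. The likelier the tripled ball is to be missed, the likelier this sample is to place the whole small ball in one cell. Thus the loss in one round is repaid by a gain in the next.

Our result has three limits. It does not cover random edge failures. The matching hardness needs a candidate set, although the algorithm does not. For $\rho(U)>1/e$ we obtain only upper and lower bounds.

**Related Research and Novelty of Our Work.** Influence with a general distance decay was also studied by Cohen et al. [7]. With fixed delays it is a case of the location problem of Cornuéjols et al. [9], whose ratio $1-1/e$ is, to our knowledge, the best previous polynomial-time guarantee for our problem. Angriman et al. [2] studied the closely related group-harmonic centrality. For undirected graphs they gave a guarantee below $1-1/e$ and hardness above $1-1/(4e)$. Khanna and Lucier [15] improved on $1-1/e$ by a small constant for undiscounted independent cascades on undirected graphs. Our formula resembles the curvature bound of Sviridenko et al. [17], but the curvature of TDIM can be arbitrarily close to $1$ for every $U$.

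The factor three comes from metric facility location. Our reduction follows Guha and Khuller [12], and the rounding of Chudak and Shmoys [6] provides a backup at three times the radius of a ball that has unit fractional mass. In TDIM, balls of smaller mass matter too. Cohen-Addad et al. [8] matched the analogous hardness for $k$-median in time exponential in $k$. Those works minimize distance costs, which gives no ratio for a discounted utility. We use the round-or-cut method [5, 1] with local configuration constraints, as Li [16] did for capacitated $k$-median. Random partitions around sampled centers are also classical [4]. The new ingredient is the feedback between consecutive partitions (Lemmas 5 and 6).

## 2. PRELIMINARIES

A network is an undirected graph $(V,E)$ with $n$ nodes and a positive integer delay on each edge. We write $d$ for the shortest-path distance, which is $\infty$ between components. A set $C\subseteq V$ of candidates is given, and $C=V$ is allowed.

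The utility $U:\{0,1,2,\dots\}\to\mathbb{Q}_{\ge0}$ is non-increasing, with $U(1)>0$ and $U(\infty)=0$. Delays are written in unary, and $U(t)$ is computable in time polynomial in $t$. Define

$$\rho(U)=\inf\{U(3t)/U(t):\ t\ge1,\ U(t)>0\}.$$

Then $U(3t)\ge\rho(U)U(t)$ for every $t$. Iterating this inequality shows that $\rho(U)\le 1/3$ whenever $U(t)=O(1/t)$.

PROBLEM 1 (TDIM WITH FIXED DELAYS). *Given the network, the candidates and a budget $1\le k\le|C|$, find $S\subseteq C$ with $|S|\le k$ that maximizes*

$$F(S)=\sum_{u\in V}U\big(d(u,S)\big).$$

We denote the maximum by $\mathrm{OPT}$, and write $x^+=\max\{x,0\}$.

### 2.1 Influence Diffusion Model

Seeds are active at time $0$. An active node activates each neighbor once the delay of their edge has passed. User $u$ is therefore influenced at time $d(u,S)$. With unit delays, this is the independent cascade model with all probabilities equal to one.

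### 2.2 Properties of TDIM

For an eventually constant sequence $\phi(0),\phi(1),\dots$, put $\phi(-1)=0$ and

$$\langle\phi\rangle=\sum_{t\ge0}\big(\phi(t)-\phi(t-1)\big)U(t).$$

This functional is linear. If $\phi$ is constant from $t_0$ on, summation by parts gives

$$\langle\phi\rangle=\sum_{t<t_0}\phi(t)\big(U(t)-U(t+1)\big)+\phi(t_0)U(t_0).$$

Hence $\phi\ge\psi$ implies $\langle\phi\rangle\ge\langle\psi\rangle$.

A *ball* is a set $B(u,t)=\{i\in C:d(u,i)\le t\}$ with $u\in V$ and $t\ge 0$ an integer. Let $\mathcal B$ be the family of the at most $n^2$ distinct non-empty balls. For $B\in\mathcal B$ define

$$w_B=\sum_{u\in V}\big\langle t\mapsto\mathbf 1[B(u,t)=B]\big\rangle\ge0 .$$

For every function $a$ on balls with $a(\emptyset)=0$, linearity gives

$$\sum_{u\in V}\big\langle t\mapsto a(B(u,t))\big\rangle=\sum_{B\in\mathcal B}w_B\,a(B).\tag{1}$$

In particular, $F(S)=\sum_B w_B\mathbf 1[S\cap B\ne\emptyset]$. Also $\sum_Bw_B=F(C)\le n\cdot\mathrm{OPT}$.

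LEMMA 1. *Suppose that $U(3t)\ge\rho\,U(t)$ for all $t$. If $\phi$ is non-negative, non-decreasing and eventually constant, then $\langle\phi\rangle\ge\rho\,\langle t\mapsto\phi(3t)\rangle$.*

PROOF. Such a $\phi$ is a non-negative combination of sequences $\mathbf 1[t\ge s]$. For each of these, the claim reads $U(s)\ge\rho\,U(\lceil s/3\rceil)$. This holds because $U(s)\ge U(3\lceil s/3\rceil)$. □

LEMMA 2. *Every $R\subseteq C$ can be trimmed in polynomial time to a set $S\subseteq R$ with $|S|\le k$ and*

$$F(S)\ge F(R)-\frac{(|R|-k)^+}{k}\,\mathrm{OPT}.$$

PROOF. Assume $|R|>k$. A ball is lost by at most one single deletion, so some deletion keeps a $1-1/|R|$ fraction of $F(R)$. Repeating until $k$ seeds remain gives $F(S)\ge kF(R)/|R|$. Thus $F(R)-F(S)\le(|R|/k-1)F(S)$, and $F(S)\le\mathrm{OPT}$. □

We now prove the hardness. Let $\rho_2(U)$ be defined like $\rho(U)$, with $U(2t)$ in place of $U(3t)$.

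THEOREM 1. *Fix $U$ and $\delta>0$. It is $\mathbf{NP}$-hard to approximate Problem 1 within $1-(1-\rho(U))/e+\delta$. For $U(t)=1/(1+t)$ this holds even with unit delays. On instances with $C=V$, it is $\mathbf{NP}$-hard to approximate within $1-(1-\rho_2(U))/e+\delta$.*

PROOF. Feige [10] proved the following for every $\eta>0$. Given $\ell$ sets over $m$ elements, it is $\mathbf{NP}$-hard to distinguish the case where $k$ sets cover everything from the case where any $k$ sets cover at most $(1-1/e+\eta)m$ elements.

Fix $t\ge1$ with $U(t)>0$ and $U(3t)\le(\rho(U)+\eta)U(t)$. Create a candidate for each set and $N=\lceil \ell U(0)/(\eta U(t))\rceil$ nodes for each element. Join each candidate to all copies of its elements by edges of delay $t$. In the first case, $\mathrm{OPT}\ge mN\,U(t)$. The graph is bipartite, so copies of an uncovered element are at distance at least $3t$ from the seeds. In the second case, therefore,

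$$\mathrm{OPT}\le mN\Big[\big(1-\tfrac1e+\eta\big)U(t)+\tfrac1eU(3t)\Big]+\ell U(0)\le mN\,U(t)\Big[1-\frac{1-\rho(U)}e+3\eta\Big].$$

Taking $\eta<\delta/4$ proves the first claim.

For unit delays, create one node per element and attach $N$ leaves to it. Represent each incidence by a path of length $t$. Leaves of covered elements are at distance $t+1$, and the other leaves are at distance at least $3t+1$. For the hyperbolic utility, $U(3t+1)/U(t+1)\to1/3=\rho(U)$. The number of non-leaves does not depend on $N$, so a polynomially large $N$ makes their contribution negligible.

For $C=V$, use the first construction with $U(2t)\le(\rho_2(U)+\eta)U(t)$. A copy of an element that is neither covered nor a seed is at distance at least $2t$ from the seeds. Copies that are seeds add at most $kU(0)\le\ell U(0)$. The same calculation applies with $4\eta$ in place of $3\eta$. □

## 3. ALGORITHMS

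Our main theorem matches Theorem 1.

THEOREM 2. *Let $0\le\rho\le1/e$, and suppose that $U(3t)\ge\rho\,U(t)$ for all $t$. For every fixed $\delta>0$, a randomized polynomial-time algorithm for Problem 1 returns, with probability at least $3/4$, a feasible set $S$ with*

$$F(S)\ge\Big(1-\frac{1-\rho}{e}-\delta\Big)\mathrm{OPT}.$$

**Parameters.** Put $c=1-(1-\rho)/e$. Fix an integer $T\ge\max\{15,9/\delta\}$, and let

$$\varepsilon=1/T,\qquad M=T^2,\qquad L_r=T^{3r+1}\quad(0\le r\le T).$$

If $k<2T^2L_T$, we solve the problem by enumeration. From now on, $k\ge2T^2L_T$.

**Local Relaxation.** A *point* is a pair $(y,z)\in[0,1]^C\times[0,1]^{\mathcal B}$ with $y(C)\le k$, where $y(Q)=\sum_{i\in Q}y_i$. We set $z_\emptyset=0$. A feasible seed set $O$ gives the point with $y_i=\mathbf 1[i\in O]$ and $z_B=\mathbf 1[O\cap B\neq\emptyset]$.

Let $\mathcal P$ be a partition of $C$ into *cells*, and let $L$ be a positive integer. A *group* is a non-empty set of at most $L$ candidates from one cell. For a given point, the system $\mathrm{LP}(\mathcal P,L)$ has a variable $\mu_A\ge0$ for each group $A$, and the constraints

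$$\sum_A|A|\,\mu_A\le k,\tag{2}$$

$$\sum_{A\subseteq Q}\mu_A\le1+\frac{y(Q)}{L}\qquad(Q\in\mathcal P),\tag{3}$$

$$\sum_{A\cap B\ne\emptyset}\mu_A\ge z_B\qquad(B\in\mathcal B).\tag{4}$$

LEMMA 3. *The point of a feasible seed set makes $\mathrm{LP}(\mathcal P,L)$ feasible for all $\mathcal P$ and $L$. For fixed $L$, the points that make $\mathrm{LP}(\mathcal P,L)$ feasible form a polytope defined by inequalities of polynomial encoding length. Given a point outside this polytope, a violated inequality can be found in polynomial time.*

PROOF. In each cell $Q$, split $O\cap Q$ into $\lceil|O\cap Q|/L\rceil$ groups. Give these groups weight $1$ and all others weight $0$. This satisfies (2)–(4).

The system has $n^{O(L)}$ variables. Its matrix does not depend on $(y,z)$, and its right-hand side is affine in $(y,z)$. By Farkas' lemma, feasibility is equivalent to one inequality in $(y,z)$ for each vertex of the polytope of Farkas multipliers that sum to one. These vertices have polynomial encoding length. Linear programming finds a vertex whose inequality is violated, if there is one. □

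We call such a violated inequality a *cut*.

**Rounding Trial.** Fix a point $(y,z)$. A ball $B$ is *light* if $y(B)\le M$, and *heavy* otherwise. For a candidate $s$, let $\Gamma(s)$ be the union of all light balls $B(s,t)$. These balls are nested, so $y(\Gamma(s))\le M$.

A *trial* starts with the partition $\mathcal P_0$ into singletons. It runs the following steps in rounds $r=0,1,\dots,T$, using fresh randomness in each step.

1. **Solve.** If $\mathrm{LP}(\mathcal P_r,L_r)$ is infeasible, return a cut and stop. Otherwise take a solution $\mu$ and put $p_A=\mu_A/(1+\varepsilon)$.
2. **Choose seeds.** Independently in each cell, select at most one group, selecting $A$ with probability $p_A$. Also select each candidate $i$ independently with probability $\varepsilon y_i$. Let $R_r$ be the union of all selections. Trim it to $S_r$ by Lemma 2, and record $S_r$.
3. **Form new cells.** Mark each group $A$ independently with probability $p_A/(1+p_A)$, and open an empty cell for each marked group. Each candidate $i$ finds a marked group $A$ that minimizes $d(i,A)$, breaking ties arbitrarily. It joins the cell of $A$ if $i\in\Gamma(s)$ for some $s\in A$. Every remaining candidate becomes a singleton. The non-empty cells form $\mathcal P_{r+1}$.

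The first lemma shows that Step 2 is well defined.

LEMMA 4. *For $0\le r\le T$, every cell $Q\in\mathcal P_r$ has $y(Q)\le\varepsilon L_r$. Consequently, $\sum_{A\subseteq Q}p_A\le1$.*

PROOF. A singleton has mass at most $1\le\varepsilon L_r$. Any other cell of $\mathcal P_r$ lies in the union of at most $L_{r-1}$ sets $\Gamma(s)$. Its mass is thus at most $L_{r-1}M=\varepsilon L_r$. Now apply (3). □

**Analysis of a Trial.** A round is *completed* if it is reached and its system is feasible. If round $r$ is not completed, we put $R_r=S_r=\emptyset$. Let $\pi$ be the probability that the trial returns a cut. In a completed round, define

$$H_r(B)=\sum_{A\cap B\ne\emptyset}p_A,\qquad \bar z_B=\frac{z_B}{1+\varepsilon}.$$

By (4), $H_r(B)\ge\bar z_B$.

LEMMA 5. *Let $B=B(u,t)$ be non-empty, and let $B'=B(u,3t)$ be light. Condition on the history through Step 1 of a completed round $r$. Then $B$ lies in a single cell of $\mathcal P_{r+1}$ with probability at least $\bar z_B\,e^{-H_r(B')}$.*

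PROOF. Consider the event that exactly one marked group meets $B'$, and that this group also meets $B$. Its probability is

$$\sum_{A\cap B\ne\emptyset}p_A\prod_{A'\cap B'\ne\emptyset}\frac1{1+p_{A'}}\ \ge\ H_r(B)\,e^{-H_r(B')}\ \ge\ \bar z_B\,e^{-H_r(B')}.$$

Suppose that it occurs. Let $A$ be the group, and take $s\in A\cap B$. Every $i\in B$ has $d(i,s)\le2t$. Every member of another marked group is more than $3t$ from $u$, and hence more than $2t$ from $i$. So $A$ is the unique nearest marked group to $i$.

Moreover, $B(s,2t)\subseteq B'$, so $B(s,2t)$ is light and $i\in\Gamma(s)$. Therefore every $i\in B$ joins the cell of $A$. □

We next average over rounds. For a non-empty ball $B$, define

$$f_r(B)=\begin{cases}\mathbb E\big[\mathbf 1[\text{round } r\text{ is completed}]\,e^{-H_r(B)}\big]&\text{if } B\text{ is light},\\[2pt] 0&\text{if } B\text{ is heavy},\end{cases}$$

and let $f_r(\emptyset)=1$. For every ball $B$, put

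$$f(B)=\frac1T\sum_{r=1}^Tf_r(B),\qquad h(B)=\frac1T\sum_{r=1}^T\Pr[R_r\cap B\ne\emptyset].$$

The function $f$ is non-increasing under inclusion, and $0\le f(B)\le e^{-\bar z_B}$.

Let $\gamma(a)=e^{-a}-1+a$. This function is convex and increasing for $a\ge0$, with $\gamma(0)=0$ and $\gamma(1)=1/e$.

LEMMA 6. *For all $u$ and $t$, the balls $B=B(u,t)$ and $B'=B(u,3t)$ satisfy*

$$\frac{h(B)}{1-\varepsilon}\ \ge\ 1-f(B)+\bar z_B\,\gamma(\bar z_B)\,f(B')-\varepsilon\bar z_B-2\pi\,\mathbf 1[B\ne\emptyset].$$

PROOF. If $B$ is empty, both sides are zero.

Suppose that $B$ is heavy. Then so is $B'$, and $f(B)=f(B')=0$. In a completed round, the individual selections of Step 2 miss $B$ with probability at most $e^{-\varepsilon M}\le\varepsilon$. Hence $h(B)\ge(1-\pi)(1-\varepsilon)$, which suffices.

Now let $B$ be light and non-empty. Condition on the history through Step 1 of a completed round $r\ge1$. Let $H_Q$ be the sum of $p_A$ over the groups in $Q$ that meet $B$. Then $R_r$ misses $B$ with probability at most

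$$\prod_{Q\in\mathcal P_r}(1-H_Q)\le e^{-H_r(B)}.$$

If $B$ lies in a single cell, the product equals

$$1-H_r(B)=e^{-H_r(B)}-\gamma(H_r(B))\le e^{-H_r(B)}-\gamma(\bar z_B).$$

Let $\mathcal E_r$ be the event that round $r$ is completed and $B$ lies in a single cell of $\mathcal P_r$. Taking expectations gives

$$\Pr[R_r\cap B=\emptyset]\le\pi+f_r(B)-\gamma(\bar z_B)\Pr[\mathcal E_r].$$

We claim that

$$\Pr[\mathcal E_r]\ge\bar z_B\,f_{r-1}(B')-\pi .$$

This is trivial if $B'$ is heavy. Otherwise it follows from Lemma 5 applied to round $r-1$, since round $r$ returns a cut with probability at most $\pi$. As $\gamma(\bar z_B)\le1$, we obtain

$$\Pr[R_r\cap B\ne\emptyset]\ge1-f_r(B)+\bar z_B\,\gamma(\bar z_B)\,f_{r-1}(B')-2\pi.$$

Average over $r=1,\dots,T$. The average of $f_{r-1}(B')$ is at least $f(B')-\varepsilon$, and the lemma follows. □

The following inequality balances the gain of Lemma 6 against the backup at the tripled radius. It is the only place where we use $\rho\le1/e$.

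LEMMA 7. *If $0\le a\le1$, $0\le x\le e^{-a}$ and $x'\ge0$, then*

$$1-x+a\gamma(a)\,x'\ \ge\ c\,a+\big(\tfrac1e-x\big)^+-\rho\,\big(\tfrac1e-x'\big)^+.$$

PROOF. We have

$$1-x-\big(\tfrac1e-x\big)^+=1-\max\{x,\tfrac1e\}\ge1-e^{-a},$$

$$a\gamma(a)\,x'+\rho\big(\tfrac1e-x'\big)^+\ge\tfrac1e\min\{a\gamma(a),\rho\}.$$

Put $\Delta(a)=1-e^{-a}-(1-1/e)a=a/e-\gamma(a)$. It remains to show that

$$\Delta(a)+\tfrac1e\min\{a\gamma(a),\rho\}\ge\tfrac1e\,\rho a.\tag{5}$$

The function $\gamma(a)/a=\int_0^1(1-e^{-as})\,ds$ is concave. At $a=1$ it has value $1/e$ and slope $1-2/e$. It lies below its tangent there, so

$$\Delta(a)\ge(1-2/e)\,a(1-a)\ge0.$$

This proves (5) when the minimum is $\rho$. In the other case we need $\Delta(a)\ge a(\rho-\gamma(a))/e$. By convexity of $\gamma$,

$$\rho-\gamma(a)\le\gamma(1)-\gamma(a)\le\gamma'(1)(1-a)=(1-1/e)(1-a).$$

Finally, $(1-1/e)/e<0.24<1-2/e$. □

LEMMA 8. *Suppose that $\sum_Bw_Bz_B\ge\mathrm{OPT}/(1+\varepsilon)$. With probability at least $\varepsilon/n$, a trial returns a cut or records a set of value at least $(c-9\varepsilon)\mathrm{OPT}$.*

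PROOF. We may assume that $\pi<\varepsilon/n$. For a user $u$, let

$$\phi_u(t)=\big(\tfrac1e-f(B(u,t))\big)^+.$$

This sequence is non-negative, non-decreasing and eventually constant. Lemmas 6 and 7 give, for every $t$,

$$\frac{h(B(u,t))}{1-\varepsilon}\ge(c-\varepsilon)\,\bar z_{B(u,t)}+\phi_u(t)-\rho\,\phi_u(3t)-2\pi\,\mathbf 1[B(u,t)\neq\emptyset].$$

Apply $\langle\cdot\rangle$ to both sides. By Lemma 1, the two terms in $\phi_u$ together contribute a non-negative amount. Summing over users and using (1), we get

$$\frac1T\sum_{r=1}^T\mathbb E\,F(R_r)=\sum_Bw_B\,h(B)\ge\frac{(1-\varepsilon)(c-\varepsilon)}{(1+\varepsilon)^2}\,\mathrm{OPT}-2\pi n\,\mathrm{OPT}\ge(c-6\varepsilon)\,\mathrm{OPT}.$$

We now account for trimming. Condition on the history through Step 1 of a completed round. Then $|R_r|$ is at most a sum $X$ of independent variables with values in $[0,L_T]$. By (2) and $y(C)\le k$, we have $\mathbb EX\le(1+\varepsilon)k$. Hence $\operatorname{Var}X\le2kL_T$, and

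$$\mathbb E(X-k)^+\le\varepsilon k+\sqrt{2kL_T}\le2\varepsilon k.$$

Let $Y=F(S_r)/\mathrm{OPT}$ for a uniformly random $r\in\{1,\dots,T\}$. Lemma 2 gives $\mathbb EY\ge c-8\varepsilon$. Since $0\le Y\le1$, it follows that $\Pr[Y\ge c-9\varepsilon]\ge\varepsilon$. □

**Round-or-Cut Algorithm.** We use the following form of the ellipsoid method [11, Section 6.4]. Suppose that a rational polytope is given by a separation oracle and a bound on the encoding length of its defining inequalities. Then one can find a point in it, or certify that it is empty, in oracle-polynomial time.

PROOF OF THEOREM 2. Let $F_1=\max_{i\in C}F(\{i\})$, so that $F_1\le\mathrm{OPT}\le kF_1$. We try every value $W=(1+\varepsilon)^jF_1$ in this range, for integers $j\ge 0$.

Let $K_W$ be the set of points that satisfy $\sum_Bw_Bz_B\ge W$ and make $\mathrm{LP}(\mathcal P,L_r)$ feasible for all $\mathcal P$ and all $0\le r\le T$. By Lemma 3, $K_W$ is a polytope defined by inequalities of polynomial encoding length. Run the ellipsoid method on $K_W$. If it outputs a point, treat that point as one more query. Let $N$ be a polynomial bound on the number of queries.

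We answer a query $(y,z)$ as follows. If it violates a box constraint, $y(C)\le k$, or $\sum_Bw_Bz_B\ge W$, we return that constraint. Otherwise we run $\lceil(n/\varepsilon)\ln(4N)\rceil$ independent trials. If one of them returns a cut, we pass the cut to the ellipsoid method. If none does, we end the run for this $W$. The output is the best set recorded over all runs.

One of the values tried satisfies $\mathrm{OPT}/(1+\varepsilon)\le W\le\mathrm{OPT}$. For this value, $K_W$ contains the point of an optimal seed set. All our answers are valid for $K_W$, so the method cannot certify emptiness. The run must therefore end at a query whose trials return no cut.

By Lemma 8, at each query that reaches the trials, the conditional probability of obtaining neither a cut nor a set of value at least $(c-9\varepsilon)\mathrm{OPT}$ is at most $1/(4N)$. By a union bound, such a set is recorded with probability at least $3/4$. Since $9\varepsilon\le\delta$, the theorem follows. □

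The proof treats each user separately. It therefore also applies when users have individual utilities $U_u$, each satisfying $U_u(3t)\ge\rho\,U_u(t)$.

**Time Complexity.** The enumeration and each linear program have size $n^{O(T^2L_T)}$. The running time is thus polynomial for fixed $\delta$, with an exponent of $2^{O(\delta^{-1}\log(1/\delta))}$. The algorithm settles the approximability, but it is not practical.

**Slower Discounts.** If $\rho(U)>1/e$, Theorem 2 applies with $\rho=1/e$ and gives a ratio above $0.767$. As $\rho(U)$ approaches $1$, swap-based local search in the style of Arya et al. [3] does better.

THEOREM 3. *For every $U$ and fixed $\delta>0$, local search finds in polynomial time a feasible set $S$ with $\mathrm{OPT}\le(2-\rho(U)+\delta)F(S)$.*

PROOF. Start from $k$ candidates that include the best singleton. Exchange one seed for one candidate as long as this multiplies $F$ by more than $1+\delta/k$. Since $\mathrm{OPT}\le kF_1$, this stops after polynomially many steps.

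Let $S$ be the result, and let $O$ be an optimal set of size $k$. Match $S$ to $O$ by repeatedly pairing the closest unmatched members. Common members are then paired with themselves. Consider the $k$ exchanges given by the pairs, each applied separately to $S$. Their changes in $F$ sum to at most $\delta F(S)$.

Write $\rho=\rho(U)$. Fix a user $u$ with nearest members $s\in S$ and $o\in O$, at distances $a$ and $b$. Put $D=\max\{a,b\}$. We claim that the changes in her utility sum to at least $U(b)-(2-\rho)U(a)$. Only the exchange that removes $s$ can hurt her, so the claim is clear if $s$ is paired with $o$.

Otherwise, since $d(s,o)\le2D$, one of $s$ and $o$ has a partner within distance $2D$. This partner is within $3D$ of $u$, and it is a seed after the exchange that removes $s$. The exchange that inserts $o$ gains at least $(U(b)-U(a))^+$. The sum of changes is therefore at least

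$$(U(b)-U(a))^+-U(a)+\rho\,U(D).$$

If $a\ge b$, this equals the claimed bound. If $a<b$, it equals $\rho\,U(b)-U(a)$, which is at least the claimed bound because $U(a)\ge U(b)$. Summing over users gives $\mathrm{OPT}-(2-\rho)F(S)\le\delta F(S)$. □

## 4. COMPARISON

We report no experiments. Instead we compare worst-case ratios, first across utilities and then against greedy seeding. Let $\alpha(U)$ be the supremum of the ratios achievable for Problem 1 in randomized polynomial time.

COROLLARY 1. *Assume $\mathbf{NP}\not\subseteq\mathbf{BPP}$, and write $\rho=\rho(U)$.*

1. *If $\rho\le1/e$, then $\alpha(U)=1-(1-\rho)/e$.*
2. *If $\rho>1/e$, then*
$$\max\Big\{1-\frac1e+\frac1{e^2},\ \frac1{2-\rho}\Big\}\le\alpha(U)\le1-\frac{1-\rho}{e}.$$
3. *We have $\alpha(U)>1-1/e$ if and only if $\rho>0$. This equivalence also holds on instances with $C=V$.*

PROOF. Combine Theorems 1–3. For $C=V$, note that $U(3t)\ge U(4t)\ge\rho_2(U)^2\,U(t)$. Hence $\rho(U)=0$ implies $\rho_2(U)=0$. □

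**Campaigner's Utility Function.** Table 1 gives the thresholds for the three utilities of [14] and for an inverse-square discount. In each row the earlier guarantee is $1-1/e\approx0.632$.

Table 1: Approximation Thresholds for Problem 1

| Utility | $U(t)$ | $\rho(U)$ | $\alpha(U)$ |
|---|---|---|---|
| Exponential | $\lambda^t,\ 0<\lambda<1$ | $0$ | $1-1/e$ |
| Linear | $(1-\beta t)^+,\ 0<\beta<1$ | $0$ | $1-1/e$ |
| Inverse-square | $(1+t)^{-2}$ | $1/9$ | $1-8/(9e)\approx0.673$ |
| Hyperbolic | $(1+t)^{-1}$ | $1/3$ | $1-2/(3e)\approx0.7547$ |

**Comparing Methods.** No sharper analysis of the greedy algorithm could reach the hyperbolic threshold.

THEOREM 4. *For $U(t)=1/(1+t)$, the worst-case ratio of greedy seeding on Problem 1 is at most $3/4$.*

PROOF. Let $k=20$ and $q=(5/14)^{1/20}$. Since $(19/20)^{20}>0.358>5/14$, we have $q<19/20$.

Take $k$ communities of $N$ users each. Split every community into slices $j=1,\dots,k$ with proportions $\frac{14}9(1-q)q^{j-1}$, up to rounding. These proportions sum to one. There are $2k$ further nodes, which are the candidates. Candidate $o_i$ is joined to community $i$ by edges of delay $3t$. Candidate $b_j$ is joined to slice $j$ of every community by edges of delay $4t$.

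Users outside slice $j$ are at distance $10t$ from $b_j$. Users outside community $i$ are at distance $11t$ from $o_i$. Divide all values by $kN\,U(3t)$, and let $N$ and then $t$ tend to infinity. The delays $3t,4t,10t,11t$ are then worth $1,\frac34,\frac3{10},\frac3{11}$ per unit of population.

The set $\{o_1,\dots,o_k\}$ has value $1$. For $j\geq1$, the set $\{b_1,\dots,b_j\}$ has value $v_j=1-0.7q^j$. In the first step, $b_1$ gains $v_1>0.335$, while each $o_i$ gains $\frac1{20}+\frac{19}{20}\cdot\frac3{11}<0.31$. In step $j\ge2$, $b_j$ gains $(1-q)(1-v_{j-1})$, while each $o_i$ gains only $(1-v_{j-1})/20$. In every step the later $b$'s gain less than $b_j$.

These comparisons are strict, so they hold for large finite $N$ and $t$. Greedy thus selects $b_1,\dots,b_k$, whose value tends to $v_{20}=3/4$. □

## 5. CONCLUSIONS

On undirected networks with fixed delays and given candidates, we determined the approximation threshold of TDIM for every utility with $\rho(U)\le1/e$. The threshold depends only on how much value survives a tripling of the waiting time. For hyperbolic discounting it is $1-2/(3e)$, which is strictly more than greedy seeding guarantees.

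Three questions remain open. The first is whether the same formula holds for $\rho(U)>1/e$. The second is the exact threshold when every node is a candidate; for the hyperbolic utility we place it between $1-2/(3e)$ and $1-1/(2e)$. The third is the threshold under independent cascades with probabilities below one, where the distances change from one possible world to the next and Lemma 5 no longer applies.
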